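# Ranked scenario solutions and the complexity of multistage 0-1 stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend the enumeration of scenario solutions by integer cuts to multistage stochastic programs with $n$ binary decisions and arbitrarily dependent data. We assume stagewise constraints without dead ends, conditional sampling, and an exact solver for single scenario subproblems. Suppose that the decisions of an optimal policy, ranked among the solutions of the realized scenario, have expected log rank at most $h$. We give a policy that solves $n\ln(2n)\,e^{O((h+1)/\epsilon)}$ subproblems in expectation and is optimal within $\epsilon R$, where $R$ bounds, or is used to truncate, the regret relative to hindsight. Among methods that see costs only through scenario subproblems, the order of the exponent is optimal already for two stages. If the linear cost coefficients have conditional densities at most $\phi$, one can take $h=\pi\sqrt{2n\phi\Delta/3}$, where $\Delta$ is the expected value of perfect information. For independently perturbed first stage costs, this quantity plus $\ln 2$ also bounds the expected log number of iterations of Ahmed's two-stage algorithm with zero multipliers, and its constant is sharp.

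## 1 Introduction

We study the multistage problem

$$\min\left\{\mathbb E[f(x(\xi),\xi)]:\ x(\xi)\in X(\xi)\subseteq\{0,1\}^n,\ \ x_t(\xi)\text{ depends only on }\xi_{\le t}\ \ \forall t\right\}. \tag{1}$$

The scenario $\xi=(\xi_1,\dots,\xi_{n+1})$ is an arbitrary random process, and $\xi_{\le t}=(\xi_1,\dots,\xi_t)$. The constraints are stagewise and have no dead ends: the allowed values of $x_t$ form a known nonempty set determined by $\xi_{\le t}$ and $x_{<t}$. The cost $f$ needs no structure, and may include a recourse problem solved once $\xi$ is known. A stage with several variables is modeled by making some $\xi_t$ constant. When $\xi_1,\dots,\xi_n$ are all constant, (1) is a two-stage program with a 0-1 first stage.

We access (1) in two ways. We can sample $\xi$ conditionally on $\xi_{\le t}$. We can also perform a *solve*, which means evaluating $f(x,\xi)$ or solving the scenario subproblem

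$$\min\{f(x,\xi):\ x\in X(\xi)\setminus S\}, \tag{2}$$

where the points of $S$ are excluded by integer cuts. Effort is measured by the number of solves.

Let $w(\xi)=\min_{x\in X(\xi)}f(x,\xi)$, assumed integrable. The *regret* and the *rank* of a solution are

$$r(x,\xi)=f(x,\xi)-w(\xi),\qquad \rho(x,\xi)=|\{y\in X(\xi):f(y,\xi)\le f(x,\xi)\}|.$$

The least expected regret of a policy is the expected value of perfect information (EVPI). We denote it by $\Delta$ and assume that it is finite. Given $R>0$, we call a possibly randomized policy $\hat x$ *$\epsilon$-optimal* if

$$\mathbb E\min\{r(\hat x,\xi),R\}\le\Delta+\epsilon R. \tag{3}$$

If no regret exceeds $R$, this says that the expected cost is within $\epsilon R$ of the optimum. Otherwise it is a guarantee for the truncated regret only.

For two-stage problems, Carøe and Schultz [5] combine scenario subproblems with Lagrangian bounds and branching, and Cifuentes et al. [8] close the duality gap with nonlinear multipliers. Ahmed [2] instead evaluates the scenario solutions and cuts them off, which moves down each scenario's ranking. He asks why scenario solutions should be good candidates, and gives an asymptotic answer for fixed $X$ and jointly normal objective values. Dey et al. [10] bound the size of dual decomposition trees on random packing instances.

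With more stages a scenario solution is no longer a policy, so it cannot serve as a candidate. General sampling methods have effort exponential in the horizon [13, 16], and stochastic dual dynamic integer programming [19] uses stagewise independence. Heuristics that act directly on scenario solutions have an error, analyzed by Mercier and Van Hentenryck [14], that more sampling need not remove. Under general dependence, the exponential growth has been avoided for optimal stopping by Goldberg and Chen [12], for sparse packing problems by Cetin et al. [7], and for classes of convex programs by Zhang and Jaillet [18]. These results rely on the stopping structure or on convex formulations, which (1) does not offer in general.

We show that good scenario solutions are enough to make (1) tractable. Our main result, Proposition 2, is that if an optimal policy has $\mathbb E\ln\rho\le h$, then an $\epsilon$-optimal policy can be run over the whole horizon with

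$$n\ln(2n)\,e^{O((h+1)/\epsilon)} \tag{4}$$

expected solves. For fixed $\epsilon$, the effort is thus nearly linear in the horizon when ranks are bounded, and polynomial when ranks are polynomial. The good solutions may differ completely from one scenario to another. To our knowledge, no such guarantee was known for general multistage 0-1 programs.

Section 2 gives the algorithm and a hierarchy of lower bounds that it can compute. Section 3 bounds $h$ in terms of the EVPI when the cost coefficients have densities, and applies the bound to the algorithm of [2]. Section 4 proves lower bounds on the number of solves.

## 2 A Multistage Scenario Decomposition Algorithm

Fix a deterministic solver for (2). Solving repeatedly, and cutting off each solution found, lists $X(\xi)$ as $y^1(\xi),y^2(\xi),\dots$ in order of nondecreasing cost. Each $x$ appears no later than position $\rho(x,\xi)$.

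The algorithm takes integers $K\ge1$ and $\tau\ge2$, and a reward $u(x,\xi)\in[0,1]$ that can be evaluated with at most $K+2$ solves. Put

$$\delta=\frac1{2K^3},\qquad M=\left\lceil\frac{\ln(2n)}{\delta}\right\rceil,\qquad \eta=\frac1{n\tau},\qquad J=n\tau^2.$$

Algorithm 1 defines policies of levels $0,\dots,J$, and we run the one of level $J$. Ranked scenario solutions propose values for the next decision. In each stage one proposal serves as a *default*, and a policy may depart from the defaults at most $\tau$ times. Each level occasionally compares two answers of the level below, and looks ahead only if they disagree. All calls use fresh randomness. Every value returned is allowed, so the policies are feasible.

**Algorithm 1** Multistage Scenario Decomposition

```
Policy of level j:
  b ← τ
  for t = 1 to n do
    observe ξ_t and draw the default d ← Propose(ξ_{≤t}, x_{<t})
    x_t ← Decide(j, s), where s = (ξ_{≤t}, x_{<t}, b, d)
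    if x_t ≠ d then b ← b − 1

Propose(ξ_{≤t}, x_{<t}):
  repeat M times
    sample ξ' given ξ_{≤t}
    draw k ≥ 1 with probability 1/(k(k+1))
    if k ≤ K and y^k(ξ') exists and begins with x_{<t} then
      return coordinate t of y^k(ξ')
  return any allowed value

Decide(j, s):
  if b = 0 then return d
  if j = 0 then return Propose(ξ_{≤t}, x_{<t})
  a ← Decide(j−1, s)
  with probability η do
    a' ← Decide(j−1, s)
    if a' ≠ a then
      U ← Rollout(j−1, s, a)
      with probability 1 − U set a ← a'
  return a

Rollout(j, s, a):
  on a copy of s, set x_t ← a and lower b by one if a ≠ d
  sample ξ' given ξ_{≤t}
  run stages t+1,...,n of the level j policy on ξ'
  return u(x, ξ')
```

Let $P_j(a|s)$ be the probability that `Decide`$(j,s)$ returns $a$, and let $Q_j(s,a)$ be the mean of `Rollout`$(j,s,a)$. Put $V_j(s)=\sum_aP_j(a|s)Q_j(s,a)$ and $A_j(s,a)=Q_j(s,a)-V_j(s)\in[-1,1]$. Omitting the rollout when $a'=a$ does not affect the answer. Therefore

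$$\begin{aligned}P_{j+1}(a|s)&=P_j(a|s)\,[1-\eta(1-Q_j(s,a))]+\eta(1-V_j(s))\,P_j(a|s)\\&=P_j(a|s)\,(1+\eta A_j(s,a)).\end{aligned} \tag{5}$$

Several ingredients here are known. Update (5) is the linear multiplicative rule of [6], and its realization by imitation is standard in evolutionary game theory [17]. The analysis of such updates state by state follows [1, 11]. Computing iterates recursively, only where they are needed, is the on-the-fly idea of [7, 18].

The difficulty is that a rollout contains up to $n$ decisions, so each level of nesting can multiply the effort by $n$. In [7] this is avoided by subsampling the terms of a sum, which is not possible for a general $f$. Here the defaults, the budget $b$ and the disagreement test together remove that factor.

**Lemma 1** *The level $J$ policy makes at most $3ne^{10\tau}$ proposals and evaluations of $u$ in expectation, all nested calls included.*

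*Proof:* Call the number of proposals and evaluations the work. Let $D_j(s)$ be the expected work of `Decide`$(j,s)$. Let $\gamma_j(s)=1-P_j(d|s)$ be the probability of departing from the default, and let $\kappa=(1+7\eta)/(1-\eta)$. We prove by induction on $j$ that, at every state $s$ with budget $b$,

$$D_j(s)\le\kappa^j\left(1+n\,2^b\gamma_j(s)\right). \tag{6}$$

This is clear if $j=0$ or $b=0$. Assume (6) for $j$, and consider a run or rollout of level $j$ that starts with budget at most $b$. Denote its states, budgets and defaults by $s_t,b_t,d_t$. At most one departure occurs at each positive budget, and none at budget zero. Hence

$$\mathbb E\sum_t2^{b_t}\gamma_j(s_t)=\mathbb E\sum_t2^{b_t}\mathbf 1\{x_t\ne d_t\}\le2^{b+1}-2.$$

Counting also the defaults and the final evaluation, the expected work of the run is at most

$$n+1+n\kappa^j+n\kappa^j(2^{b+1}-2)\le3n\,2^b\kappa^j. \tag{7}$$

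Two independent answers of level $j$ disagree with probability at most $2\gamma_j(s)$. It follows that

$$D_{j+1}(s)\le(1+\eta)D_j(s)+6\eta\gamma_j(s)\,n2^b\kappa^j\le\kappa^j\left(1+\eta+(1+7\eta)\,n2^b\gamma_j(s)\right).$$

By (5), $\gamma_{j+1}(s)\ge(1-\eta)\gamma_j(s)$, which gives (6) for $j+1$. Finally, $\eta\le1/2$ implies $\kappa\le e^{9\eta}$, and $\eta J=\tau$. The claim follows from (7) with $j=J$ and $b=\tau$. □

Next we show that the proposals tend to agree with any policy of small rank. Fix a deterministic policy, and write $x=x(\xi)$ and $\rho=\rho(x,\xi)$. Let $p_t$ be the probability, given $\xi_{\le t}$, that `Propose`$(\xi_{\le t},x_{<t})$ returns $x_t$.

**Lemma 2** *There is a stopping time $\theta\in\{1,\dots,n+1\}$ of the process $\xi$ such that, with $\Lambda=\sum_{t<\theta}\ln(1/p_t)$,*

$$\Pr[\theta\le n,\ \rho\le K]\le\frac1K\qquad\text{and}\qquad\mathbb E\Lambda\le1+2\ln3+6\,\mathbb E\ln\min\{\rho,K\}.$$

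*Proof:* Let $q(y,\xi)=1/(k(k+1))$ if $y=y^k(\xi)$ with $k\le K$, and $q(y,\xi)=0$ otherwise. For $t\le n$ define

$$\mu_t=\mathbb E\Big[\sum_{y:\,y_{<t}=x_{<t}}q(y,\xi)\,\Big|\,\xi_{\le t}\Big],\qquad \nu_t=\mathbb E\Big[\sum_{y:\,y_{\le t}=x_{\le t}}q(y,\xi)\,\Big|\,\xi_{\le t}\Big],$$

and put $\mu_{n+1}=q(x,\xi)$. Then $\nu_t\le\mu_t\le1$ and $\mathbb E[\mu_{t+1}\mid\xi_{\le t}]=\nu_t$. Let $\theta$ be the first $t\le n$ with $\nu_t<\delta$, or $n+1$ if there is none.

On $\{\rho\le K\}$ we have $q(x,\xi)\ge1/(2\rho^2)\ge1/(2K^2)$. Also $\mathbb E[q(x,\xi)\mid\xi_{\le t}]\le\nu_t$. Thus

$$\Pr[\theta\le n,\ \rho\le K]\le2K^2\sum_{t\le n}\mathbb E[\nu_t\mathbf 1\{\theta=t\}]\le2K^2\delta=1/K.$$

Since $x_{\le t}$ is determined by $\xi_{\le t}$, one trial of `Propose` returns a value with probability $\mu_t$, and returns $x_t$ with probability $\nu_t$. For $t<\theta$, all $M$ trials fail with probability at most $e^{-M\delta}\le1/(2n)$. So $p_t\ge(1-1/(2n))\,\nu_t/\mu_t$, and

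$$\ln(1/p_t)\le1/n+\ln(\mu_t/\nu_t).$$

Let $\psi(z)=\ln(z+\delta)$. Because $1/z\le2/(z+\delta)$ for $z\ge\delta$, we have $\ln(\mu_t/\nu_t)\le2(\psi(\mu_t)-\psi(\nu_t))$ for $t<\theta$. These differences of $\psi$ are nonnegative for every $t$, and Jensen's inequality gives $\mathbb E\psi(\mu_{t+1})\le\mathbb E\psi(\nu_t)$. Therefore

$$\mathbb E\Lambda\le1+2\sum_{t=1}^n\mathbb E[\psi(\mu_t)-\psi(\nu_t)]\le1+2\,\mathbb E\ln\frac{1+\delta}{q(x,\xi)+\delta}.$$

To conclude, use $1+\delta\le3/2$ and $q(x,\xi)+\delta\ge1/(2\min\{\rho,K\}^3)$. □

**Proposition 1** *The level $J$ policy $\hat x$ uses $O(n\ln(2n)K^4e^{10\tau})$ solves and conditional samples in expectation. For every deterministic policy $x$, with $\rho=\rho(x,\xi)$,*

$$\mathbb E\,u(\hat x,\xi)\ \ge\ \mathbb E[u(x,\xi)\mathbf 1\{\rho\le K\}]-\frac1K-\frac{8+12\,\mathbb E\ln\min\{\rho,K\}}{\tau}. \tag{8}$$

*Proof:* A proposal takes at most $MK$ solves and $M$ samples, so the first claim follows from Lemma 1.

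By (5),

$$\sum_aP_{j+1}(a|s)Q_j(s,a)=V_j(s)+\eta\sum_aP_j(a|s)A_j(s,a)^2\ge V_j(s).$$

Backward induction over the stages then gives $V_{j+1}\ge V_j$. Next, suppose that $P_0(a|s)>0$. Multiply (5) over $j<J$, and use $P_J(a|s)\le1$ and $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. This yields

$$\frac1J\sum_{j<J}A_j(s,a)\le\frac1\tau\ln\frac1{P_0(a|s)}+\eta. \tag{9}$$

Now follow the policy $x$, drawing a default $d_t$ in each stage. Put $b_t=\tau-|\{i<t:d_i\ne x_i\}|$ and $s_t=(\xi_{\le t},x_{<t},b_t,d_t)$. Take $\theta$ from Lemma 2. Let $\theta'$ be the first $t\le n$ with $t=\theta$ or $b_t=0$, or $n+1$ if there is none. Interpret $V_j(s_{n+1})$ as $u(x,\xi)$.

For $t<\theta'$ the budget is positive, so $P_0(x_t|s_t)=p_t$ and $Q_j(s_t,x_t)=\mathbb E[V_j(s_{t+1})\mid\xi_{\le t},d_{\le t}]$. The event $\{t<\theta'\}$ is determined by $(\xi_{\le t},d_{\le t})$. Telescoping therefore gives

$$\mathbb E V_j(s_1)+\mathbb E\sum_{t<\theta'}A_j(s_t,x_t)=\mathbb E V_j(s_{\theta'})\ge\mathbb E[u(x,\xi)\mathbf 1\{\theta'=n+1\}].$$

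Average over $j<J$, and apply $V_J\ge V_j$, inequality (9) and $n\eta=1/\tau$. We obtain

$$\mathbb E\,u(\hat x,\xi)=\mathbb E V_J(s_1)\ge\mathbb E[u(x,\xi)\mathbf 1\{\theta'=n+1\}]-\frac{\mathbb E\Lambda+1}{\tau}.$$

The event $\theta'<\theta$ requires $\tau$ departures before $\theta$. The expected number of these departures is $\mathbb E\sum_{t<\theta}(1-p_t)\le\mathbb E\Lambda$, so $\Pr[\theta'<\theta]\le\mathbb E\Lambda/\tau$. Hence

$$\mathbb E\,u(\hat x,\xi)\ge\mathbb E[u(x,\xi)\mathbf 1\{\theta=n+1\}]-\frac{2\,\mathbb E\Lambda+1}{\tau}.$$

The two bounds of Lemma 2 now give (8), since $3+4\ln3<8$. □

**Proposition 2** *Let $h\ge0$, $R>0$ and $\epsilon\in(0,1)$ be given. With suitable parameters, Algorithm 1 uses $n\ln(2n)e^{O((h+1)/\epsilon)}$ solves and samples in expectation, and*

$$\mathbb E\min\{r(\hat x,\xi),R\}\le\mathbb E\min\{r(x,\xi),R\}+\epsilon R$$

*for every deterministic policy $x$ with $\mathbb E\ln\rho(x,\xi)\le h$. In particular, $\hat x$ is $\epsilon$-optimal if an optimal policy satisfies this condition. The implied constant is absolute.*

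*Proof:* Take $u=1-\min\{r,R\}/R$, $K=\lceil e^{3(h+1)/\epsilon}\rceil$ and $\tau=\lceil36(h+1)/\epsilon\rceil$. By Markov's inequality, $\Pr[\rho>K]\le h/\ln K\le\epsilon/3$. Each of the last two terms of (8) is also at most $\epsilon/3$. □

The lower bounding step of [2] also has a multistage counterpart, and it needs no assumption on ranks. Once $K$ solutions of a scenario have been cut off, every remaining solution has regret at least $r(y^{K+1}(\xi),\xi)$, read as $+\infty$ if none remains. Define

$$r_K(x,\xi)=\min\{r(x,\xi),\ r(y^{K+1}(\xi),\xi),\ R\},\qquad L_K=\min_{\text{policies }x}\mathbb E\,r_K(x,\xi).$$

Let $\Delta_R\le\Delta$ be the least value of $\mathbb E\min\{r,R\}$ over policies. Then $0=L_0\le L_1\le\dots\le L_{2^n}=\Delta_R$. The numbers $\mathbb Ew+L_K$ are thus lower bounds for (1), starting from the wait-and-see bound.

**Proposition 3** *For every instance of (1), $K\ge1$ and $\epsilon,\alpha\in(0,1/2]$, the value $L_K$ can be estimated within $\epsilon R$, with probability at least $1-\alpha$, using $n\ln(2n)\ln(2/\alpha)(K/\epsilon)^{O(1/\epsilon)}$ solves in expectation.*

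*Proof:* Let $u(x,\xi)=[\min\{r(y^{K+1}(\xi),\xi),R\}-r_K(x,\xi)]/R$. This reward lies in $[0,1]$ and vanishes when $\rho(x,\xi)>K$. Apply Proposition 1 with list length $K'=\max\{K,\lceil3/\epsilon\rceil\}$ and $\tau=\lceil3(8+12\ln K')/\epsilon\rceil$. It gives

$$L_K\le\mathbb E\,r_K(\hat x,\xi)\le L_K+2\epsilon R/3.$$

By Hoeffding's inequality, $O(\epsilon^{-2}\ln(2/\alpha))$ independent simulated runs estimate the middle term within $\epsilon R/3$ with probability at least $1-\alpha$. □

These are complexity results, and their constants are too large for direct use. For optimal stopping, the specialized method of [12] has a better dependence on $n$ than the bound $n^{O(1/\epsilon)}$ obtained here. The value of Proposition 2 is that it asks for no structure in $f$.

## 3 Rank of optimal decisions among scenario solutions

One can always take $h=n\ln2$. We now show that a much smaller value works when the EVPI is moderate and the costs contain some noise. We use the following condition.

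> **(D)** The cost is $f(x,\xi)=c(\xi)^\top x+g(x,\xi)$. Given $g(\cdot,\xi)$, $X(\xi)$ and the other coefficients, each $c_t(\xi)$ has a density bounded by $\phi$.

It does not matter when $c$ is revealed. If it is part of $\xi_1$, then (D) is the usual model of smoothed analysis, and all expectations include the perturbation. Condition (D) also holds if $c$ is normal, is independent of $(g,X)$, and has a covariance matrix with least eigenvalue $\sigma^2>0$. In that case $\phi=1/(\sigma\sqrt{2\pi})$.

The next lemma is a counting version of the isolation argument of Beier and Vöcking [3]. Bounds exponential in the square root of $n$ times a gap are known for branch and bound on random linear integer programs, where they come from reduced costs [4]; see also [9, 10]. Here $g$ and $X$ are arbitrary.

**Lemma 3** *Let $Z_\beta(\xi)=\sum_{x\in X(\xi)}e^{-\beta r(x,\xi)}$, with $\beta>0$. Under (D), $\mathbb E\ln Z_\beta\le\pi^2n\phi/(6\beta)$.*

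*Proof:* Set $f=+\infty$ outside $X(\xi)$. For $t=0,\dots,n$ let

$$Y_t=\max_{x_{\le t}}\sum_{x_{>t}}e^{-\beta f(x,\xi)},$$

so that $Z_\beta=Y_0/Y_n$. Fix $t\ge1$, and for $a\in\{0,1\}$ let

$$W_a=\max_{x_{<t}}\sum_{x_{>t}}\exp\big(-\beta[f((x_{<t},a,x_{>t}),\xi)-c_ta]\big).$$

Neither $W_0$ nor $W_1$ involves $c_t$. We have $Y_t=\max\{W_0,e^{-\beta c_t}W_1\}$ and $Y_{t-1}\le W_0+e^{-\beta c_t}W_1$. If $W_0W_1=0$, then $Y_{t-1}\le Y_t$. Otherwise, with $z=\beta^{-1}\ln(W_1/W_0)$,

$$\ln(Y_{t-1}/Y_t)\le\ln\big(1+e^{-\beta|c_t-z|}\big).$$

By (D), the conditional expectation of the right side is at most

$$2\phi\int_0^\infty\ln(1+e^{-\beta v})\,dv=\frac{\pi^2\phi}{6\beta}.$$

Summing over $t$ completes the proof. □

**Proposition 4** *Assume (D) and let $H=\pi\sqrt{2n\phi\Delta/3}$.*

1. *Every optimal policy has $\mathbb E\ln\rho\le H$. Hence, given $H$, an $\epsilon$-optimal policy can be run with $n\ln(2n)e^{O((H+1)/\epsilon)}$ solves in expectation.*
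2. *For every $K\ge1$, $\ \Delta_R-L_K\le RH/\ln(K+1)$.*

*Proof:* Each solution counted by $\rho(x,\xi)$ contributes at least $e^{-\beta r(x,\xi)}$ to $Z_\beta$. Thus

$$\ln\rho(x,\xi)\le\beta r(x,\xi)+\ln Z_\beta(\xi). \tag{10}$$

For an optimal policy, Lemma 3 gives $\mathbb E\ln\rho\le\beta\Delta+\pi^2n\phi/(6\beta)$. The infimum over $\beta>0$ is $H$. Proposition 2 then gives the first claim.

For the second claim, let $x$ attain $L_K$, and let $F$ be the event $r_K(x,\xi)<\min\{r(x,\xi),R\}$. Then $\Delta_R\le L_K+R\Pr[F]$. On $F$ we have $r_K(x,\xi)=r(y^{K+1}(\xi),\xi)$. Applying (10) to $y^{K+1}(\xi)$ gives, on this event,

$$\ln(K+1)\le\beta r_K(x,\xi)+\ln Z_\beta(\xi).$$

The right side is nonnegative everywhere, so $\Pr[F]\ln(K+1)\le\beta\Delta+\pi^2n\phi/(6\beta)$. Again take the infimum over $\beta$. □

For fixed $\epsilon$, the number of solves in part 1 is polynomial when $n\phi\Delta=O(\ln^2n)$, and is $e^{o(n)}$ when $\phi\Delta=o(n)$. For example, suppose that $X$ is deterministic and a forecast $\bar f$ is available in the first stage. Minimizing the forecast shows that $\Delta\le2\,\mathbb E\max_{x\in X}|f(x,\xi)-\bar f(x)|$. Under (D) with bounded $\phi$, an expected uniform forecast error of $o(n)$ therefore gives subexponential effort, whatever the dependence between stages.

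The same lemma bounds the length of the exact two-stage algorithm of [2]. With zero multipliers, an iteration of that algorithm solves (2) for every scenario and takes the mean optimal value as a lower bound. It then evaluates the solutions found and adds them to a common set $S$. It stops when the lower bound reaches the best evaluated value.

**Proposition 5** *Consider a two-stage problem with a fixed nonempty set $X$ and finitely many fixed scenarios, with costs $c^\top x+g_i(x)$. Let $c$ be drawn beforehand, with independent entries of density at most $\phi$. Let $\Delta$ be the mean over $c$ of the EVPI. The number $I$ of iterations of the algorithm of [2] with zero multipliers satisfies*

$$\mathbb E\ln I\le\ln2+\pi\sqrt{2n\phi\Delta/3},$$

*regardless of the number of scenarios.*

*Proof:* Fix $c$. Write $\Delta(c)$ for the EVPI and $\mathbb E_i$ for the mean over scenarios. The solutions that a scenario produces in the first $k$ iterations are distinct and have nondecreasing cost, so the last of them has rank at least $k$. By (10), the lower bound of iteration $k$ is at least

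$$\mathbb E_iw+(\ln k-\mathbb E_i\ln Z_\beta)/\beta.$$

If this exceeds the optimal value $\mathbb E_iw+\Delta(c)$, then an optimal solution has already been evaluated and cut off, and the algorithm stops. When $I\ge2$, taking $k=I-1\ge I/2$ therefore gives

$$\ln I\le\ln2+\beta\Delta(c)+\mathbb E_i\ln Z_\beta.$$

This also holds for $I=1$. Average over $c$, apply Lemma 3, and take the infimum over $\beta$. □

The constant $\pi\sqrt{2/3}$ is the one in the Hardy–Ramanujan formula for integer partitions. We show below that it cannot be lowered.

## 4 Lower Bounds

In this section a *method* is any randomized algorithm that sees the costs only through solves. It may choose any scenario, add any function of $x$ to the objective of (2), and impose any further constraints on $x$. It receives the lexicographically first minimizer and its value. This allows linear and nonlinear multipliers, branching, integer cuts and evaluations. All instances below have $X=\{0,1\}^n$.

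We use Razborov's theorem [15]. Two players hold subsets of an $m$-element set that share at most one element. To decide whether the subsets meet, with error at most $1/3$, they must exchange $\Omega(m)$ bits, even with shared randomness.

**Lemma 4** *Suppose that a randomized procedure learns about sets $B_1,B_2\subseteq\{1,\dots,m\}$ only through queries, each answered with $n+1$ bits computed from one of the sets. For every integer $\ell\ge1$ there is a pair with $|B_1\cap B_2|=1$ on which it outputs the common element within $\ell$ queries with probability $O(n\ell/m)$.*

*Proof:* Suppose that this probability is at least $\alpha>0$ on all such pairs. The players simulate $\lceil2/\alpha\rceil$ independent runs, each limited to $\ell$ queries, and check each output with two bits. This decides whether the sets meet, with error at most $e^{-2}$, using $O(n\ell/\alpha)$ bits. Hence $\alpha=O(n\ell/m)$. □

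### 4.1 Dependence on the horizon and the rank

**Proposition 6** *Let $R=1$ and $\epsilon\le1/8$. Consider a method that is $\epsilon$-optimal on all instances with costs in $\{0,1\}$ that have an optimal policy with $\mathbb E\ln\rho\le h$.*

1. *For every $n$ and $h\ge0$, it needs at least $n/2$ expected solves on some such instance.*
2. *If $h\ge1$ and $h/\epsilon$ is sufficiently large, it needs $e^{\Omega(h/\epsilon)}$ expected solves on some such instance with $n=\lfloor h/(8\epsilon)\rfloor$, in which all decisions are made in one stage.*

*Proof:* For the first claim, let the $\xi_t$ be independent and uniform on $4n$ values. Let $\Gamma$ assign independent fair bits to all histories. The cost is $0$ if $x_t=\Gamma(\xi_{\le t})$ for all $t$, and $1$ otherwise. The optimal policy has regret $0$ and rank $1$.

Call stage $t$ informed if, before $x_t$ is chosen, some solve has used a scenario beginning with $\xi_{\le t}$. Averaged over $\Gamma$, the method errs with probability $1/2$ at the first uninformed stage. So all stages are informed with probability at least $1-2\epsilon\ge3/4$. For this to happen with fewer than $n$ solves, one of them must guess the next unrevealed observation. That has probability at most $n/(4n)$. Thus at least $n$ solves occur with probability at least $1/2$, and the claim holds for some $\Gamma$.

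For the second claim, let $\xi_1=1$ with probability $8\epsilon$ and $\xi_1=0$ otherwise. Let $\xi_2,\dots,\xi_n$ be constant, and let $i=\xi_{n+1}$ be independent and uniform on $\{1,2\}$. Take $B_1,B_2\subseteq\{0,1\}^n$ with one common point. The cost is $\mathbf 1\{x\ne0\}$ if $\xi_1=0$, and $\mathbf 1\{x\notin B_i\}$ if $\xi_1=1$. Then $\Delta=0$, and the optimal policy has $\mathbb E\ln\rho\le8\epsilon n\ln2\le h$.

Given $\xi_1=1$, missing the common point costs at least $1/2$ on average. The method must therefore find it with conditional probability at least $3/4$. By Lemma 4, on some pair it uses $\Omega(2^n/n)$ solves with conditional probability at least $1/4$. Its expected effort is $\Omega(\epsilon2^n/n)$. This is $e^{\Omega(h/\epsilon)}$, because $1/\epsilon\le8(n+1)$. □

Thus (4) is optimal up to a logarithmic factor for fixed $h$ and $\epsilon\le1/8$, and its exponent has the optimal order for $h\ge1$. Passing from two stages to arbitrarily many changes that exponent by at most a constant factor.

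### 4.2 Dependence on the value of information

**Proposition 7** *Let $\Delta_n/n\to0$ and $n\Delta_n/\ln^2n\to\infty$. Put $H=\pi\sqrt{2n\Delta_n/3}$ and fix $\zeta\in(0,1/4)$. Consider the instances of Proposition 5 with two equally likely scenarios, $c$ uniform on $[-1/2,1/2]^n$, and $\Delta\le\Delta_n$. If a method attains $\mathbb E\min\{r,8\Delta_n\}\le2\Delta_n$ on all of them, then on one of them it uses more than $e^{(1-4\zeta)H}$ solves with probability at least $1/2-o(1)$. For an exact method this probability is $1-o(1)$.*

*Proof:* Let $G(c)$ be the set of $x$ with $c^\top x\le\min_yc^\top y+(1-\zeta)\Delta_n$. Flipping coordinates of the minimizer identifies $G(c)$ with the sets $T\subseteq\{1,\dots,n\}$ that satisfy $\sum_{t\in T}|c_t|\le(1-\zeta)\Delta_n$. We first show that

$$|G(c)|\ge e^{(1-2\zeta)H}\quad\text{with probability }1-o(1). \tag{11}$$

Define $\beta$ by $\pi^2n/(6\beta^2)=(1-2\zeta)\Delta_n$. Then $\beta\to\infty$ and $n/\beta\to\infty$. Given $c$, put each $t$ in $T$ independently with probability $1/(1+e^{\beta|c_t|})$. We have

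$$-\ln\Pr[T\mid c]=\sum_{t\in T}\beta|c_t|+\sum_t\ln(1+e^{-\beta|c_t|}).$$

Under the joint law of $c$ and $T$, each sum consists of $n$ independent terms and has variance $O(n/\beta)$. Each has mean $(1+o(1))\pi^2n/(6\beta)$, because

$$\int_0^\infty\frac{v\,dv}{1+e^v}=\int_0^\infty\ln(1+e^{-v})\,dv=\frac{\pi^2}{12}.$$

By Chebyshev's inequality, with probability $1-o(1)$ the set $T$ represents a point of $G(c)$ and satisfies $-\ln\Pr[T\mid c]\ge(1-o(1))\sqrt{1-2\zeta}\,H$. For all $c$ outside an event of probability $o(1)$, such sets have total conditional probability at least $1/2$. Since $\sqrt{1-2\zeta}>1-2\zeta$, this proves (11).

Let $m=\lfloor e^{(1-3\zeta)H}\rfloor$. Under a uniformly random coloring $\chi:\{0,1\}^n\to\{1,\dots,m\}$, a set of the size in (11) misses some color with probability at most $m\exp(-e^{\zeta H})=o(1)$. We can therefore fix $\chi$ so that $G(c)$ contains every color with probability $1-o(1)$ over $c$. Call such $c$ good.

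For sets $B_1,B_2$ with exactly one common color, let scenario $i$ have cost

$$c^\top x+9\Delta_n\mathbf 1\{\chi(x)\notin B_i\}.$$

For good $c$, a point of $G(c)$ with the common color has regret at most $(1-\zeta)\Delta_n$. For any $c$, the minimizer of $c^\top x$ has regret at most $9\Delta_n$. Hence $\Delta\le\Delta_n$ for large $n$.

For good $c$, a point of any other color has regret at least $8\Delta_n$ in one of the two scenarios. The method must therefore output the common color with probability at least $1/2-o(1)$. An exact method does so whenever $c$ is good.

Treat $c$ as part of the procedure's own randomness. A solve is then answered by a minimizer and one bit, both computed from one of the sets. Apply Lemma 4 with $\ell=\lfloor e^{(1-4\zeta)H}\rfloor$. Since $\ln n=o(H)$, on some pair the common color is output within $\ell$ solves with probability $o(1)$. Both claims follow. □

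The accuracy required in Proposition 7 follows from (3) with $R=8\Delta_n$ and $\epsilon=1/8$. So, in this range of $\Delta_n$ and for fixed $\epsilon\le1/8$, the exponent $\sqrt{n\phi\Delta}$ in Proposition 4 has the optimal order. We do not know its optimal dependence on $\epsilon$ under (D). With two scenarios, the algorithm of [2] uses a bounded number of solves per iteration. The constant in Proposition 5 is therefore sharp, and no exact method improves on it, even with nonlinear multipliers and branching.
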